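\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of Local Convergence for 3-D Nonholonomic Source Seeking With Velocity Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the three-dimensional source seeking scheme of Lin, Song, You and Wu, which tunes the forward, pitch and yaw velocities of a nonholonomic vehicle. Their main result concerns a static quadratic field with spherical level sets and a sufficiently high probing frequency. It states that the vehicle converges locally and exponentially to a thin torus around the source if a Jacobian of the average system is Hurwitz. We give a short proof, correcting the printed radius and some slips in the statement. In Cartesian coordinates that turn with the mean yaw, the measurement is affine in the heading vector, so averaging involves only first and second moments. One identity then reduces the Hurwitz condition to three explicit inequalities for the resting motion and two for the revolving motion. We confirm the original parameter rule for perturbation amplitudes in $[1.75,2.5]$. The rule for $[1.25,1.65]$ needs a corrected speed bound and one more condition, which holds on $[1.6,1.65]$ and fails at $1.5$.
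\end{abstract}

\begin{IEEEkeywords}
Extremum seeking, nonholonomic vehicle, averaging, local exponential stability.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{vehicle} that searches for a chemical leak or an acoustic beacon can usually sample the signal only at its own location. Under water or under ground it may not know where that location is. Extremum seeking suits this situation, since it extracts a direction of ascent from the response of the sensor to a periodic probing motion.

Several such schemes are available in the plane. Zhang et al.\ \cite{Zhang} tuned the forward velocity, and Cochran and Krstic \cite{CK} tuned the angular velocity. Ghods and Krstic \cite{GK} tuned both, so that the vehicle can settle near the source. Lin et al.\ \cite{LSYK} studied a stochastic version, in which a threshold on the bias speed separates resting from revolving. In three dimensions (3-D), Cochran et al.\ \cite{C3D} steered a vehicle of constant speed, and Suttner and Krsti\'c \cite{SK} used pitch and yaw torques.

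Lin, Song, You and Wu \cite{Lin} carried the scheme of \cite{GK} over to 3-D. Their main result, Propositions 1 and 2 of \cite{Lin}, is local exponential convergence to a torus around the source, for a static quadratic field with spherical level sets, a high probing frequency and a Hurwitz average Jacobian. Their proof, the only one we know for this scheme, uses spherical coordinates. It computes eight averaged functions of the angles and solves trigonometric equations for the equilibria. It ends with five Routh--Hurwitz inequalities for the resting motion and six for the revolving motion. The coefficients of the latter are too long to be displayed there.

In this paper we keep the averaging method and remove most of the calculation. We write the position in Cartesian coordinates that turn with the mean yaw. The measurement is then affine in the heading vector, and the average position is damped by the covariance matrix of that vector. Parity makes most moments vanish, and the equilibria follow by inspection. The signs needed for the horizontal dynamics come from the positivity of variances and one identity.

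Vehicle-fixed coordinates are a standard tool; see Kanayama et al.\ \cite{Kanayama}. The closest use we know is by Yang, Dong and Zhou \cite{YDZ}, who applied them to the Lie bracket average of a different, planar controller. They found axial and orbiting equilibria of the same shape as ours. The contribution here is the covariance form of the 3-D average system and the stability analysis based on it.

The shorter calculation also shows that a factor $2$ was lost in \cite{Lin}. This changes the resting radius and the stability conditions. Corollary 1 of \cite{Lin} survives with the corrected radius, but Corollary 2 is false as stated. We prove a corrected version with an exact condition. Remarks \ref{rem:compare} and \ref{rem:saddle} list the differences from the printed statements.

Section \ref{sec:model} recalls the vehicle and the controller. Section \ref{sec:stab} derives the average system and proves the main result. Section \ref{sec:par} makes the Hurwitz condition explicit and discusses the choice of parameters. The appendices prove the classical averaging lemma and check one sign that is needed only for the numerical parameter ranges.

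\section{Problem Description and Control Scheme}
\label{sec:model}
This section fixes the model, which is that of \cite{Lin}.

\subsection{Problem Description}
The vehicle has center $r_c$, pitch $\alpha$ and yaw $\theta$. Its heading is
\[
N(\alpha,\theta)=(\cos\alpha\cos\theta,\ \cos\alpha\sin\theta,\ \sin\alpha)^T .
\]
A sensor at $r_s=r_c+RN(\alpha,\theta)$ reads $J=f^*-q_r|r_s-r^*|^2$. The source $r^*$ is static, and $R,q_r>0$. The controller has access to $J$ only.

\subsection{Control Scheme}
The reading passes through a washout filter with output $\xi=\frac{s}{s+h}[J]$, and $\xi$ drives all three velocities. With the filter error $e=J-f^*-\xi$, the closed loop is
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot r_c&=(V_c+b\xi)N(\alpha,\theta),\\
\dot\alpha&=a\omega\cos\omega t+c_\alpha\xi\sin\omega t,\\
\dot\theta&=-a\omega\sin\omega t+c_\theta\xi\cos\omega t,\\
\dot e&=h\xi,\qquad \xi=-q_r|r_s-r^*|^2-e .
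\end{aligned}
\end{equation}
The parameters $a,b,c_\alpha,c_\theta,h,V_c$ are positive throughout, and $\omega$ is the probing frequency.

\section{Stability of the Closed-loop System}
\label{sec:stab}
In this section we pass to a turning frame, average, and locate the equilibria. Put
\[
\tau=\omega t,\quad P=a\sin\tau,\quad Q=a\cos\tau,\quad k=2q_rR,
\]
and, as in \cite{Lin}, let $\hat\alpha=\alpha-P$, $\hat\theta=\theta-Q$ and $\hat e=e+q_rR^2$. Let $Z(\phi)$ be the rotation by $\phi$ about the vertical axis. In the frame turned by $\hat\theta$, the source and the heading are
\[
p=(x,y,z)^T=Z(-\hat\theta)(r^*-r_c),\qquad u=N(\hat\alpha+P,Q).
\]
Since $|r_s-r^*|=|p-Ru|$ and $\dot{\hat\theta}=c_\theta\xi\cos\tau$, the state $X=(p,\hat\alpha,\hat e)$ obeys exactly
\begin{equation}\label{eq:exact}
\begin{aligned}
\dot p&=-(V_c+b\xi)u+c_\theta\xi\cos\tau\,(y,-x,0)^T,\\
\dot{\hat\alpha}&=c_\alpha\xi\sin\tau,\qquad \dot{\hat e}=h\xi,\\
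\xi&=k\,p\cdot u-q_r|p|^2-\hat e .
\end{aligned}
\end{equation}
The yaw has dropped out, and there is no coordinate singularity.

Write $\av{\cdot}$ for the mean over one period of $\tau$ with $X$ fixed. Let
\[
m=\av{u},\quad C=\av{(u-m)(u-m)^T},\quad \eta=\av{\xi}.
\]
Then $\xi=\eta+k\,p\cdot(u-m)$. Hence $\av{\xi u}=\eta m+kCp$, and the average system is
\begin{equation}\label{eq:ave}
\begin{aligned}
\dot p&=-(V_c+b\eta)m-bkCp\\
&\quad+c_\theta k\,(p\cdot\av{u\cos\tau})\,(y,-x,0)^T,\\
\dot{\hat\alpha}&=c_\alpha k\,p\cdot\av{u\sin\tau},\qquad \dot{\hat e}=h\eta .
\end{aligned}
\end{equation}

We need these moments only to first order in $\hat\alpha$. We have
\[
u=\begin{bmatrix}\cos P\cos Q\\ \cos P\sin Q\\ \sin P\end{bmatrix}
+\hat\alpha\begin{bmatrix}-\sin P\cos Q\\ -\sin P\sin Q\\ \cos P\end{bmatrix}+O(\hat\alpha^2).
\]
A term that is odd in $\sin\tau$ or in $\cos\tau$ has mean zero, and exchanging $\sin\tau$ and $\cos\tau$ preserves means. Thus, up to $O(\hat\alpha^2)$,
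\[
\begin{aligned}
m&=(A,0,j_0\hat\alpha)^T,\\
\av{u\cos\tau}&=(0,B,0)^T,\\
\av{u\sin\tau}&=(-B\hat\alpha,0,j_1)^T,
\end{aligned}
\quad
C=\begin{bmatrix}C_1&0&D\hat\alpha\\0&C_2&0\\D\hat\alpha&0&C_3\end{bmatrix}.
\]
The constants depend only on $a$. Here $C_i$ is the variance of $u_i$ at $\hat\alpha=0$. That function of $\tau$ is entire, has complex zeros and is not identically zero. So it is not constant, and
\[
C_1,\ C_2,\ C_3>0 .
\]
The stability argument uses no other property of the constants. Their values follow from Bessel's integral $\av{\cos\beta_1P\cos\beta_2Q}=J_0\big(a\sqrt{\beta_1^2+\beta_2^2}\big)$ and its derivatives in $\beta_1,\beta_2$:
\begin{equation}\label{eq:const}
\begin{gathered}
j_n=J_n(a),\quad A=J_0(\sqrt2a),\quad B=J_1(\sqrt2a)/\sqrt2,\\
C_1=\tfrac14[1+2J_0(2a)+J_0(2\sqrt2a)]-A^2,\\
C_2=\tfrac14[1-J_0(2\sqrt2a)],\quad C_3=\tfrac12[1-J_0(2a)],\\
D=\av{\cos2P\cos Q}-Aj_0=J_0(\sqrt5a)-Aj_0 .
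\end{gathered}
\end{equation}

Put $\kappa=c_\theta kB$. Up to terms of order $z^2+\hat\alpha^2$, system \eqref{eq:ave} reads
\begin{equation}\label{eq:red}
\begin{aligned}
\dot x&=-(V_c+b\eta)A-bkC_1x+\kappa y^2,\\
\dot y&=-(bkC_2+\kappa x)y,\\
\dot{\hat e}&=h\eta,\qquad \eta=kAx-q_r(x^2+y^2)-\hat e,\\
\dot z&=-bkC_3z-[(V_c+b\eta)j_0+bkDx]\hat\alpha,\\
\dot{\hat\alpha}&=c_\alpha k(j_1z-Bx\hat\alpha).
\end{aligned}
\end{equation}
The omitted terms affect neither the equilibria with $z=\hat\alpha=0$ nor the Jacobians there. At these equilibria $\eta=0$, which determines $\hat e$, and
\begin{equation}\label{eq:eqm}
V_cA+bkC_1x=\kappa y^2,\qquad (bkC_2+\kappa x)y=0 .
\end{equation}
The case $y=0$ gives the \emph{resting equilibrium}
\begin{equation}\label{eq:rest}
X_1:\quad x=\gamma_1:=-\frac{V_cA}{bkC_1},\qquad y=0 .
\end{equation}
The case $y\ne0$ gives the two \emph{revolving equilibria}
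\begin{equation}\label{eq:rev}
\begin{gathered}
X_\pm:\quad x=-\rho_2:=-bkC_2/\kappa,\qquad y=\pm y_*,\\
y_*^2=-bkC_1(bkC_2+\kappa\gamma_1)/\kappa^2,
\end{gathered}
\end{equation}
which exist exactly when $bkC_2+\kappa\gamma_1<0$.

We return to the true system by the classical averaging theorem, which is also used in \cite{Lin}; cf.\ \cite[Theorem 10.4]{Khalil}. Appendix \ref{app:ave} gives its short proof.

\begin{lemma}\label{lem:ave}
Let $G(\tau,X)$ be smooth and $2\pi$-periodic in $\tau$. Suppose that $\bar G=\av{G}$ vanishes at $X_*$ and has a Hurwitz Jacobian there. Then there are $\delta,K,\lambda,\omega_0>0$ with the following property. For each $\omega\ge\omega_0$, the equation $\dot X=G(\omega t,X)$ has a $2\pi/\omega$-periodic solution $X_\omega$ with $|X_\omega(t)-X_*|\le K/\omega$, and every solution with $|X(0)-X_*|\le\delta$ satisfies
\[
|X(t)-X_\omega(t)|\le Ke^{-\lambda t}|X(0)-X_\omega(0)|,\quad t\ge0 .
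\]
\end{lemma}

The next statement covers both Propositions 1 and 2 of \cite{Lin}.

\begin{proposition}\label{prop:main}
Consider \eqref{eq:loop} with positive parameters. Let $X_*=X_1$ and $\bar r=|\gamma_1|$, or, if $X_\pm$ exist, let $X_*$ be one of them and $\bar r=(\rho_2^2+y_*^2)^{1/2}$. Suppose that the Jacobian of \eqref{eq:ave} at $X_*$ is Hurwitz. Then there are $\delta,K,\lambda,\omega_0>0$ such that $\omega\ge\omega_0$ and $|X(0)-X_*|\le\delta$ imply
\begin{equation}\label{eq:est}
|X(t)-X_*|\le Ke^{-\lambda t}|X(0)-X_*|+K/\omega,\quad t\ge0 .
\end{equation}
In particular, the vehicle approaches exponentially, and eventually stays in, the torus
\[
|\hat\alpha|,\ \ |z|,\ \ \big||r_c-r^*|-\bar r\big|\ \le\ O(1/\omega).
\]
\end{proposition}
\begin{IEEEproof}
System \eqref{eq:exact} is smooth and periodic in $\tau$, and $X_*$ is a zero of its average. Lemma \ref{lem:ave} and the triangle inequality give \eqref{eq:est}, after enlarging $K$. Since $|r_c-r^*|=|p|$, each of the three quantities above is at most $|X-X_*|$.
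\end{IEEEproof}

\begin{remark}\label{rem:compare}
In the variables of \cite{Lin}, $p=\tilde r_cN(\alpha^*,-\tilde\theta)$. Off the vertical axis this is a time-independent local change of coordinates, so it preserves the Hurwitz hypothesis. The first two equilibria of \cite{Lin} both represent $X_1$. The other two are $X_\pm$, with $\bar r=|\rho_2|\sqrt{2\gamma_3}$ in the notation there. Proposition \ref{prop:main} differs from the printed statements in three respects.
\begin{enumerate}
\item The radius is given there by $\gamma_1=V_cA/(bq_rR\rho_1)$. This is correct for $\rho_1=-2C_1$, as the averaged equations (22) and (26) of \cite{Lin} also show. The printed $\rho_1$ has $J_0(2a)$ in place of $2J_0(2a)$.
\item The bound $O(1/\omega)$ concerns $\hat\alpha$. It cannot hold for $\alpha$, which oscillates with amplitude close to $a$.
\item The proof in \cite{Lin} applies a local theorem to all five error variables, so it needs $|X(0)-X_*|$ to be small. This is our hypothesis. The printed list omits the elevation $\alpha^*(0)$, and has $\theta(0)$ and $e(0)-q_rR^2$ in place of $\hat\theta(0)$ and $\hat e(0)$. We claim nothing for large initial elevations.
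\end{enumerate}
\end{remark}

\begin{remark}
The names of the equilibria describe the true motion. System \eqref{eq:exact} is invariant under $(\tau,y,z,\hat\alpha)\mapsto(\tau+\pi,-y,-z,-\hat\alpha)$, and this map preserves $\xi$ and $X_1$. For $X_*=X_1$ and large $\omega$, the image of $X_\omega$ is a periodic solution attracted to $X_\omega$, so it equals $X_\omega$. Along $X_\omega$, therefore, $\xi$ has period $\pi/\omega$ and $\dot{\hat\theta}=c_\theta\xi\cos\omega t$ has mean zero. Thus $r_c$ tends to a closed curve of diameter $O(1/\omega)$, with no drift along the torus. For $X_*=X_\pm$, the mean yaw rate along $X_\omega$ is $\pm\kappa y_*+O(1/\omega)\neq0$.
\end{remark}

\section{Parameter Selection}
\label{sec:par}
We now decide when the Hurwitz hypothesis holds, and then turn to the amplitude ranges proposed in \cite{Lin}. By \eqref{eq:red}, the Jacobian at any of our equilibria splits into a block for $(z,\hat\alpha)$ and a block for $(x,y,\hat e)$:
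\begin{align*}
L_v&=\begin{bmatrix}-bkC_3&-V_cj_0-bkDx\\ c_\alpha kj_1&-c_\alpha kBx\end{bmatrix},\\
L_h&=\begin{bmatrix}-bkC_1-bAg&2(\kappa+bq_rA)y&bA\\ -\kappa y&-\nu&0\\ hg&-2hq_ry&-h\end{bmatrix},
\end{align*}
where $g=kA-2q_rx$ and $\nu=bkC_2+\kappa x$. Define
\[
F=BC_3+j_1D,\qquad \Delta=j_0j_1C_1-AF .
\]
Both depend only on $a$.

\begin{proposition}\label{prop:hur}
The Jacobian at $X_1$ is Hurwitz if and only if
\begin{equation}\label{eq:c1}
bC_2+c_\theta B\gamma_1>0,\quad bC_3+c_\alpha B\gamma_1>0,\quad \Delta>0 .
\end{equation}
When $X_\pm$ exist, their Jacobians are Hurwitz if and only if
\begin{equation}\label{eq:c2}
c_\theta C_3>c_\alpha C_2,\qquad V_cj_0j_1>bkF\rho_2 .
\end{equation}
\end{proposition}
\begin{IEEEproof}
Multiply the two equations in \eqref{eq:eqm} by $x$ and $y$ and add them. This gives
\begin{equation}\label{eq:key}
V_cAx=-bk(C_1x^2+C_2y^2)\le0 .
\end{equation}
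Hence $Ag\ge0$, and $\mu:=h+bkC_1+bAg>h$.

At $X_1$ the characteristic polynomial of $L_h$ is
\[
(s+\nu)(s^2+\mu s+hbkC_1).
\]
It is Hurwitz exactly when $\nu>0$, which is the first inequality in \eqref{eq:c1}. At $X_\pm$ we have $\nu=0$, and the polynomial is
\[
s^3+\mu s^2+\big[hbkC_1+2\kappa(\kappa+bq_rA)y^2\big]s+2h\kappa^2y^2 .
\]
Here $\kappa x=-bkC_2<0$, and $Ax<0$ by \eqref{eq:key}, so $\kappa A>0$. The bracket therefore exceeds $2\kappa^2y^2$. All coefficients are positive, and the product of the two middle ones exceeds the last. Thus $L_h$ is always Hurwitz at $X_\pm$.

It remains to require a negative trace and a positive determinant for $L_v$. These are
\begin{align*}
\operatorname{tr}L_v&=-k(bC_3+c_\alpha Bx),\\
\det L_v&=c_\alpha k(V_cj_0j_1+bkFx).
\end{align*}
For $x=\gamma_1$ the determinant is $c_\alpha kV_c\Delta/C_1$, and we get the rest of \eqref{eq:c1}. For $x=-\rho_2$ we get \eqref{eq:c2}.
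\end{IEEEproof}

The two inequalities \eqref{eq:c2} replace the six in Corollary 3 of \cite{Lin}. The filter constant $h$ plays no part in either case. For the resting motion, the amplitude must satisfy $\Delta>0$ whatever the gains are. Appendix \ref{app:sign} verifies the following signs.

\begin{lemma}\label{lem:sign}
We have $\Delta>0$ for $a\in[1.6,1.65]\cup[1.75,2.5]$, and $\Delta<0$ for $a=1.5$.
\end{lemma}

The first positive zeros of $J_0$ and $J_1$ are $2.404\ldots$ and $3.831\ldots$, and $J_0<0$ between them. So $A<0<B$ on $[1.75,2.5]$, which gives $B\gamma_1>0$. On $[1.25,1.65]$ we have $A,B>0$, and the first two inequalities in \eqref{eq:c1} become upper bounds on $V_c$. Proposition \ref{prop:hur} and Lemma \ref{lem:sign} now give two corollaries.

\begin{corollary}
Let $a\in[1.75,2.5]$. For all positive $b,c_\alpha,c_\theta,h,V_c$, the conclusion of Proposition \ref{prop:main} holds at $X_1$, with $\bar r=\gamma_1>0$.
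\end{corollary}

\begin{corollary}
Let $a\in[1.25,1.65]$. The Jacobian at $X_1$ is Hurwitz if and only if $\Delta>0$ and
\[
V_c<\overline{V_c}:=\frac{b^2kC_1}{AB}\min\Big\{\frac{C_3}{c_\alpha},\frac{C_2}{c_\theta}\Big\}.
\]
In that case the conclusion of Proposition \ref{prop:main} holds at $X_1$, with $\bar r=-\gamma_1>0$. For $a\in[1.6,1.65]$, the condition $V_c<\overline{V_c}$ alone suffices.
\end{corollary}

\begin{remark}\label{rem:saddle}
The slip in $\rho_1$ recurs in the entries $m_{22},m_{23},m_{44}$ of \cite{Lin}. The speed bound there agrees with ours once we set $\rho_1=-2C_1$, $\phi_1=-4C_3$ and $\phi_2=-4C_2$. Even then, Corollary 2 of \cite{Lin} fails without the condition on $\Delta$.

To see this, take $a=1.5$ and any $V_c<\overline{V_c}$. Then $L_h$ is Hurwitz and $\det L_v<0$, so $X_1$ is a saddle with a one-dimensional unstable manifold. The unstable eigenvector has a nonzero $\hat\alpha$-component, because otherwise its eigenvalue would be $-bkC_3$. As $\omega\to\infty$, solutions of \eqref{eq:exact} converge to those of \eqref{eq:ave} on bounded time intervals. Hence there is an $\epsilon>0$ such that initial states arbitrarily near $X_1$ lead to $|\hat\alpha|>\epsilon$ for all large $\omega$. This rules out \eqref{eq:est}. The unstable eigenvalue is $O(V_c)$, which may explain why the simulation in \cite{Lin} at this amplitude does not reveal it.
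\end{remark}

\section{Conclusion}
For a static quadratic field with spherical level sets and a high probing frequency, the local convergence result of \cite{Lin}, as corrected in Remark \ref{rem:compare}, follows from the covariance form \eqref{eq:ave} of the average system. The identity \eqref{eq:key} gives exact Hurwitz conditions for both the resting and the revolving motion. These conditions confirm the first amplitude rule of \cite{Lin} and correct the second.

\appendices
\section{Proof of Lemma \ref{lem:ave}}
\label{app:ave}
By Lyapunov's equation we may choose an inner product, a number $\lambda>0$ and a closed ball $\mathcal B$ centered at $X_*$ such that $v\cdot\bar G'(X)v\le-2\lambda|v|^2$ for all $v$ and all $X\in\mathcal B$. Let $T=2\pi/\omega$, and let $\Phi$ be the solution map from time $0$ to time $T$. Over one period, a solution and its derivative with respect to the initial state change by $O(T)$. Integrating the equation and its variational equation therefore gives, uniformly on $\mathcal B$,
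\begin{align*}
\Phi(X)&=X+T\bar G(X)+O(T^2),\\
\Phi'(X)&=I+T\bar G'(X)+O(T^2).
\end{align*}
For small $T$ it follows that $\|\Phi'\|\le1-\lambda T$ on $\mathcal B$, while $|\Phi(X_*)-X_*|=O(T^2)$. So $\Phi$ is a contraction of $\mathcal B$ into itself, and its fixed point lies within $O(T)$ of $X_*$. Let $X_\omega$ be the solution through this point. Distances shrink by a factor of at most $e^{-\lambda nT}$ over $n$ periods, and Gronwall's inequality covers the last incomplete period. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:sign}}
\label{app:sign}
Let $0<a\le2.5$, $l_n=J_n(\sqrt2a)$ and $t_n=j_nl_n$. For $n\ge1$ these numbers and $j_n$ are positive. For $n\ge3$ and $0<w\le4$, the continued fraction \cite[(10.10.1)]{DLMF}
\[
\frac{J_{n+1}(w)}{J_n(w)}=\frac{1}{(2n+2)/w-}\ \frac{1}{(2n+4)/w-}\cdots
\]
has all partial denominators at least $2$. Its tails lie in $(0,1]$, so its value is at most $w/(8-w)$. Thus, for $n\ge3$,
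\[
j_{n+1}\le0.5j_n,\quad l_{n+1}\le0.8l_n,\quad t_{n+1}\le0.4t_n .
\]
The Jacobi--Anger expansions \cite[\S10.12]{DLMF} give
\begin{align*}
\cos P\cos Q&=A+2\textstyle\sum_{n\ge1}(-1)^nl_{4n}\cos4n\tau,\\
\sin P&=2\textstyle\sum_{n\ \mathrm{odd}}j_n\sin n\tau .
\end{align*}
By Parseval's identity and the ratio bounds,
\begin{equation}\label{eq:Cb}
2l_4^2\le C_1\le2.5l_4^2,\qquad 0\le C_3-2j_1^2\le2.14j_3^2 .
\end{equation}
Neumann's addition formula \cite[\S10.23(ii)]{DLMF}, for the triangle with sides $a,\sqrt2a,\sqrt5a$, reads
\[
J_0(\sqrt5a)=t_0+2\textstyle\sum_{n\ge1}t_n\cos(3n\pi/4).
\]
The term with $n=1$ is $-2Bj_1$, and those with $n=2,6$ vanish. Hence
\[
S:=D+2Bj_1=\sqrt2t_3-2t_4+\sqrt2t_5+E,
\]
where $|E|\le2\sum_{n\ge7}t_n\le0.54t_5$. It follows that $0.6t_3\le S\le\sqrt2t_3$. Since $F=B(C_3-2j_1^2)+j_1S$, we obtain
\begin{equation}\label{eq:Fb}
0<0.6j_1t_3\le F\le2.14Bj_3^2+\sqrt2j_1t_3 .
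\end{equation}

Four cases remain. Recall that $J_0$ decreases on $[0,3.8]$, that $J_3$ and $J_4$ increase on $[0,4]$, and that $J_1$ increases on $[0,1.8]$ and decreases on $[1.9,5]$. Each numerical bound below on a Bessel function is therefore a single endpoint value, obtained from the power series.

\emph{Case $a\in[1.75,2.4]$.} Here $A<0<j_0$, so both terms of $\Delta=j_0j_1C_1-AF$ are positive.

\emph{Case $a\in[2.4,2.5]$.} Here $j_0>-0.05$, $A<-0.36$, $j_3>0.19$, $l_3>0.37$ and $l_4<0.22$. By \eqref{eq:Cb} and \eqref{eq:Fb}, $\Delta/j_1>-0.007+0.015>0$.

\emph{Case $a\in[1.6,1.65]$.} Here
\begin{gather*}
j_0>0.426,\quad 0.569<j_1<0.575,\quad j_3<0.0788,\\
A<0.076,\quad B<0.387,\quad l_3<0.187,\quad l_4>0.0525 .
\end{gather*}
By \eqref{eq:Cb} and \eqref{eq:Fb}, $F<0.0172$ and
\[
j_0j_1C_1>0.00133>0.00131>AF .
\]

\emph{Case $a=1.5$.} To five decimals, \eqref{eq:const} gives
\begin{gather*}
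j_0=0.51183,\quad j_1=0.55794,\\
A=0.15452,\quad B=0.40021,\\
C_1=0.00352,\quad C_3=0.63003,\quad D=-0.43472 .
\end{gather*}
Hence $F>0.0095$ and $j_0j_1C_1<0.00101<0.00146<AF$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Zhang} C.~Zhang, D.~Arnold, N.~Ghods, A.~Siranosian, and M.~Krstic, ``Source seeking with non-holonomic unicycle without position measurement and with tuning of forward velocity,'' \emph{Syst. Control Lett.}, vol.~56, pp.~245--252, 2007.
\bibitem{CK} J.~Cochran and M.~Krstic, ``Nonholonomic source seeking with tuning of angular velocity,'' \emph{IEEE Trans. Autom. Control}, vol.~54, pp.~717--731, 2009.
\bibitem{GK} N.~Ghods and M.~Krstic, ``Speed regulation in steering-based source seeking,'' \emph{Automatica}, vol.~46, pp.~452--459, 2010.
\bibitem{LSYK} J.~Lin, S.~Song, K.~You, and M.~Krstic, ``Stochastic source seeking with forward and angular velocity regulation,'' arXiv:1611.04762, 2016.
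\bibitem{C3D} J.~Cochran, A.~Siranosian, N.~Ghods, and M.~Krstic, ``3-D source seeking for underactuated vehicles without position measurement,'' \emph{IEEE Trans. Robot.}, vol.~25, pp.~117--129, 2009.
\bibitem{SK} R.~Suttner and M.~Krsti\'c, ``Nonholonomic source seeking in three dimensions using pitch and yaw torque inputs,'' \emph{Syst. Control Lett.}, vol.~178, art.~105584, 2023.
\bibitem{Lin} J.~Lin, S.~Song, K.~You, and C.~Wu, ``3-D velocity regulation for nonholonomic source seeking without position measurement,'' arXiv:1504.06461, 2015. All references are to the arXiv text.
\bibitem{Kanayama} Y.~Kanayama, Y.~Kimura, F.~Miyazaki, and T.~Noguchi, ``A stable tracking control method for an autonomous mobile robot,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 1990, pp.~384--389.
\bibitem{YDZ} X.~Yang, F.~Dong, and B.~Zhou, ``Dual-channel source seeking for nonholonomic vehicles: From persistent drift to adaptive tracking,'' arXiv:2612.38540, 2026.
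\bibitem{Khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.
\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}, ch.~10, https://dlmf.nist.gov/10.
\end{thebibliography}

\end{document}
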